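# Worst-Case Condition Numbers of MILU Preconditioners on Balanced Quadtrees and Octrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case behavior of the Modified Incomplete LU (MILU) preconditioner on 2:1 balanced adaptive grids. The setting is the two-point finite volume scheme for the Dirichlet Poisson equation on a square or cube, with the hierarchical lexicographic order. Under uniform refinement of a fixed tree, the condition number is known to be $O(\bar h^{-1})$, where $\bar h$ is the smallest cell length. We prove that its maximum over all balanced trees has order exactly $\bar h^{-2}$ for quadtrees and $\bar h^{-4}$ for octrees, while the maximum of the Localized Estimator of Condition Number (LECN) is $\exp(\Theta(\bar h^{-1}))$. These orders occur on grids with only two cell sizes, where the unpreconditioned condition number is $O(\bar h^{-2})$. On some such grids, no choice of positive pivots improves on the order $\bar h^{-2}$, except possibly by a logarithmic factor in two dimensions. In contrast, rescaling the couplings at T-junctions inside the preconditioner gives the bound $4d/\bar h$ on every balanced tree in dimension $d=2,3$.

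**Key words.** Preconditioner, MILU, Quadtree, Octree, Random Walk

**MSC codes.** 65F08, 65F35, 65N22, 60J10

## 1. Introduction

The standard convergence estimate for the conjugate gradient method depends on the condition number of the preconditioned matrix. For the Poisson equation on a uniform grid of size $h$, the Modified Incomplete LU (MILU) preconditioner lowers this number from $O(h^{-2})$ to $O(h^{-1})$ and stores only one additional diagonal. Gustafsson [5] obtained this order with small diagonal perturbations. Beauwens [2, 3] developed graph-based eigenvalue bounds that dispense with perturbations under structural hypotheses. Uniform grids on irregular domains were treated in [10, 7].

Hwang, Park, Lee, Hahn, and Kang [6] bounded the condition number by the maximum of a local quantity, the Localized Estimator of Condition Number (LECN). They deduced the order $O(\bar h^{-1})$ on quadtrees and octrees, where $\bar h$ is the smallest cell length. Their proof fixes a balanced tree and refines all of its cells repeatedly, with remainder terms that depend on the initial tree. Adaptive grids need not arise in this way. This raises a question that, to our knowledge, has not been considered: *how large can the condition number be on an arbitrary balanced tree?*

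In this paper, we answer the question for the constant coefficient Poisson equation, using the discretization and order of [6]. First, the worst case has order $\bar h^{-2}$ in two dimensions (2D) and $\bar h^{-4}$ in three dimensions (3D). Thus MILU can square the condition number on an octree. The LECN can be exponentially large, so it cannot yield these bounds. Second, there are grids on which every choice of positive pivots gives a condition number of order at least $\bar h^{-2}/\log\bar h^{-1}$ in 2D and $\bar h^{-2}$ in 3D. This covers SSOR and all relaxed or perturbed variants that change only the pivots. Third, changing the off-diagonal entries at T-junctions restores $O(\bar h^{-1})$ on all balanced trees.

The analysis compares MILU with a directed random walk on the cells. Qian and Sapatnekar [9] used random walks on the undirected graph to construct incomplete factors, whereas our walk describes a given factor. The main observation is that two adjacent refined cells deflect the walk, so the refinement pattern can steer it.

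Section 2 introduces the setting and the walk. Sections 3 and 4 prove the upper and lower bounds, and Section 5 analyzes the rescaled preconditioner. Technical proofs are collected in Appendix A.

## 2. MILU and a Directed Random Walk

### 2.1. Problem Setting

Let $d\in\{2,3\}$ and $\Omega=(0,1)^d$. Throughout, $c,C>0$ depend only on $d$. A *grid* is obtained from a uniform root grid by repeatedly dividing selected cells into $2^d$ equal cells. All grids are *balanced*: the lengths $\ell_K$ of face neighbors differ by a factor of at most two. We set $\bar h=\min_K\ell_K$.

For neighbors $K,K'$ with interface $F_{K,K'}$, let
$$c_{K,K'}=\frac{2|F_{K,K'}|}{\ell_K+\ell_{K'}}.$$
Let $b_K^+$ (resp. $b_K^-$) be $2\ell_K^{d-2}$ times the number of upper (resp. lower) faces of $K$ on $\partial\Omega$, and put $b_K=b_K^++b_K^-$. The finite volume matrix of [6, §4.2] for $-\Delta$ with Dirichlet conditions has the nonzero entries
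$$A_{K,K'}=-c_{K,K'},\qquad A_{K,K}=b_K+\sum_{K'}c_{K,K'}.$$

In the hierarchical lexicographic order of [6, §4.1], the precursors $p(K)$ are the neighbors across the lower faces of $K$, and the successors $s(K)$ are those across its upper faces. Let $L$ be the strictly lower triangular part of $A$. For a positive diagonal matrix $E$, put
$$M_E=(L+E)E^{-1}(L+E)^\top .$$
The MILU preconditioner $M$ is the matrix of this form with the same row sums as $A$. Its pivots $e_K=E_{K,K}$ and its LECN values $\tau_K$ satisfy [6, §2.3]
$$e_K=u_K+\sum_{K'\in s(K)}c_{K,K'},\qquad u_K=b_K+\sum_{J\in p(K)}\frac{c_{J,K}}{\tau_J},\qquad \tau_K=\frac{e_K}{u_K}.\tag{2.1}$$
Every cell has a precursor or a lower boundary face. Hence $u_K>0$ and $\tau_K\ge1$.

A face of $K$ contributes $\ell_K^{d-2}$ times $1$, $\frac23$, $\frac43$, or $2$ to $A_{K,K}$, according as it borders an equal cell, a larger cell, smaller cells, or the boundary. The total weight of the upper faces, $\omega_K=b_K^++\sum_{K'\in s(K)}c_{K,K'}$, therefore satisfies
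$$\tfrac{2d}3\ell_K^{d-2}\le\omega_K\le2d\,\ell_K^{d-2},\qquad \omega_K\le e_K\le A_{K,K}\le4\omega_K.\tag{2.2}$$
Let $\chi_K$ be the sum of the coordinates of the center of $K$. Then
$$\chi_{K'}-\chi_K\ge\tfrac12\min(\ell_K,\ell_{K'})\quad\text{for }K'\in s(K).\tag{2.3}$$
Consequently, a directed path contains at most $\Lambda=2d/\bar h$ cells.

### 2.2. Energy Identity for MILU

Define
$$\partial_Kv=\sum_{K'\in s(K)}c_{K,K'}(v_K-v_{K'}),\qquad \Gamma_K(v)=\sum_{K'\in s(K)}c_{K,K'}(v_K-v_{K'})^2,$$
so that $\langle Av,v\rangle=\sum_K\big(b_Kv_K^2+\Gamma_K(v)\big)$.

**Lemma 2.1.** *For every vector $v$,*
$$\langle Mv,v\rangle=\sum_K\Big(b_Kv_K^2+\frac{(\partial_Kv)^2}{e_K}+\frac{\Gamma_K(v)}{\tau_K}\Big).\tag{2.4}$$

*Proof.* We have $\langle Mv,v\rangle=\sum_K(u_Kv_K+\partial_Kv)^2/e_K$. Expand the squares and substitute
$$2v_K\partial_Kv=\Gamma_K(v)+\sum_{K'\in s(K)}c_{K,K'}(v_K^2-v_{K'}^2).$$
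Besides the last two terms of (2.4), this leaves $v_K^2$ with the coefficient $u_K-\sum_{J\in p(K)}c_{J,K}/\tau_J=b_K$. ∎

The Cauchy–Schwarz inequality gives $(\partial_Kv)^2\le(e_K-u_K)\Gamma_K(v)$. Hence $\langle Mv,v\rangle\le\langle Av,v\rangle$, with equality for constant $v$, and
$$\kappa(M^{-1}A)=\max_{v\ne0}\frac{\langle Av,v\rangle}{\langle Mv,v\rangle}.\tag{2.5}$$
Discarding the middle term of (2.4) recovers the bound $\kappa(M^{-1}A)\le\max_K\tau_K$ of [6], for any positive couplings. Our upper bounds keep that term and discard the last one.

### 2.3. Random Walk on Cells

**Definition 2.2** (Cell Walk). From a cell $K$, the *cell walk* moves to $K'\in s(K)$ with probability $Q_{K,K'}=c_{K,K'}/\omega_K$ and leaves $\Omega$ with probability $b_K^+/\omega_K$. We write $G=(I-Q)^{-1}=\sum_{0\le k<\Lambda}Q^k$.

The entry $G_{J,K}$ is the probability that the walk from $J$ visits $K$. Thus
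$$0\le G_{J,K}\le1,\qquad \sum_KG_{J,K}\le\Lambda.\tag{2.6}$$
We also have
$$\omega_K\big((I-Q)v\big)_K=b_K^+v_K+\partial_Kv.\tag{2.7}$$
The next lemma supplies test vectors for (2.5).

**Lemma 2.3.** *Let $\mathcal T$ be a nonempty set of cells, $v=G\mathbf 1_{\mathcal T}$, and $\varepsilon=\sum_Kb_Kv_K$. Assume that $v_K=0$ whenever $b_K^+>0$. Then $\partial_Kv=\omega_K\mathbf 1_{\mathcal T}(K)$, and*
$$\langle Mv,v\rangle\le\sum_{K\in\mathcal T}\omega_K+3\Lambda^2\varepsilon,\qquad \tau_K\ge\frac{\omega_K}{\varepsilon}\quad(K\in\mathcal T).$$

*Proof.* The formula for $\partial_Kv$ follows from (2.7). By (2.1) and (2.2), $u^\top\le b^\top+u^\top Q$ entrywise, so $u^\top\le b^\top G$. In particular, $u_K\le\varepsilon$ on $\mathcal T$, which gives the bound on $\tau_K$.

Since $0\le v\le\Lambda$ and $Qv\le v$, we have $\Gamma_K(v)\le2\Lambda\omega_Kv_K$ and $Gv\le\Lambda v$. Therefore
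$$\sum_K\frac{\Gamma_K(v)}{\tau_K}\le2\Lambda\,u^\top v\le2\Lambda\,b^\top Gv\le2\Lambda^2\varepsilon .$$
The other two sums in (2.4) are at most $\Lambda\varepsilon$ and $\sum_{K\in\mathcal T}\omega_K$. ∎

## 3. Upper Bounds on Balanced Grids

**Theorem 3.1.** *On every balanced grid in dimension $d\in\{2,3\}$,*
$$\kappa(M^{-1}A)\le C\bar h^{-2(d-1)},\qquad \max_K\tau_K\le\exp(C/\bar h).$$

The 2D case needs the following consequence of planarity. Its proof, in Section A.1, uses the classical principle that local averaging diminishes variation [8].

**Lemma 3.2.** *If $d=2$, then for every cell $K$,*
$$\sum_J\sum_{J'\in s(J)}|G_{J,K}-G_{J',K}|\le16/\bar h .$$

*Proof of Theorem 3.1.* Write $v=Gf$. By (2.7) and the Cauchy–Schwarz inequality,
$$\omega_K^2f_K^2\le(b_K^++e_K)\Big(b_K^+v_K^2+\frac{(\partial_Kv)^2}{e_K}\Big).$$
Together with (2.2) and (2.4), this gives
$$\sum_K\omega_Kf_K^2\le5\langle Mv,v\rangle.\tag{3.1}$$

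Let $d=3$. Since $\omega_K\ge2\bar h$, (2.6) and (3.1) give
$$v_J^2\le5\langle Mv,v\rangle\sum_K\frac{G_{J,K}^2}{\omega_K}\le C\bar h^{-2}\langle Mv,v\rangle .$$
Moreover, $\sum_JA_{J,J}\le C\sum_J\ell_J\le C\bar h^{-2}$, because $\sum_J\ell_J^3=1$. Hence
$$\langle Av,v\rangle\le2\sum_JA_{J,J}v_J^2\le C\bar h^{-4}\langle Mv,v\rangle.$$

Let $d=2$. Consider the matrix with entries $G_{J,K}-G_{J',K}$, whose rows are indexed by the directed edges $(J,J')$. Its absolute row sums are at most $2\Lambda$, and its absolute column sums are at most $16/\bar h$. Its squared spectral norm is at most the product of these bounds. Since $c_{J,J'}\le1\le\omega_K$,
$$\sum_J\Gamma_J(v)\le C\bar h^{-2}\sum_Kf_K^2\le C\bar h^{-2}\langle Mv,v\rangle .$$
Also $\sum_Kb_Kv_K^2\le\langle Mv,v\rangle$. The first assertion now follows from (2.5) in both dimensions.

Finally, $c_{J,K}\ge\ell_K^{d-2}/3$ for $J\in p(K)$, so (2.1) gives $\tau_K\le(1+6d)\tau_J$. If $K$ has no precursor, then $\tau_K\le1+d$. Thus $\tau_K\le(1+6d)^\Lambda$. ∎

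## 4. Lower Bounds on Two-Level Grids

### 4.1. Main Results

A *two-level grid* is obtained from the root grid with $n^d$ cells by refining some of its cells once. It is automatically balanced, and $\bar h=1/(2n)$.

**Theorem 4.1.** *For $d\in\{2,3\}$ and every sufficiently large $n$, there is a two-level grid with*
$$\kappa(A)\le C\bar h^{-2},\qquad \kappa(M^{-1}A)\ge c\,\bar h^{-2(d-1)},\qquad \max_K\tau_K\ge\exp(c/\bar h).$$

Both bounds of Theorem 3.1 are therefore sharp up to their constants. In particular, the tree-independent constant in the corollary of [6, §4.3] cannot apply to trees that have not been uniformly refined.

**Theorem 4.2.** *For $d\in\{2,3\}$ and every sufficiently large $n$, there is a two-level grid on which every positive diagonal matrix $E$ satisfies*
$$\kappa(M_E^{-1}A)\ge\begin{cases}c\,\bar h^{-2}/\log\bar h^{-1},&d=2,\\ c\,\bar h^{-2},&d=3.\end{cases}$$

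The grids direct some walks into a thin tube $\mathcal T$ of length of order $n$. Other walks, started a bounded distance away, miss the tube, as do walks from the boundary. The expected time spent in $\mathcal T$ then has many jumps of order $n$, while its MILU energy is $O(n)$.

### 4.2. Steering by Local Refinement

In the rest of this section, we rescale the root cells to unit length. This multiplies $A$ and $M$ by the same scalar and places all nonzero weights between two positive constants. Directed paths still contain at most $\Lambda=4dn$ cells.

We first work on an infinite grid with root cells indexed by $z\in\mathbb Z^d$. Let $q_1,\dots,q_d$ be the unit vectors, and define
$$t(z)=z_1+\dots+z_d,\qquad \xi(z)=(z_1-z_d,\dots,z_{d-1}-z_d).$$
Distances and balls use the maximum norm $|\cdot|$, and superscripts denote coordinates in $\mathbb R^{d-1}$. Note that
$$|z_i-t(z)/d|\le|\xi(z)|\quad\text{for all }i.\tag{4.1}$$
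The root cells with $t(z)=3m$ form *layer* $m$. Each point of $\mathbb R^{d-1}$ is within distance $2$ of $\xi(z)$ for some $z$ in any given layer.

The four lemmas below are proved in Appendix A. The first shows that a pair of refined cells deflects the walk toward its long axis.

**Lemma 4.3.** *Refine only the root cells $0$ and $q_i$. For $t(y)=-1$, let $\Delta_i(y)$ be the expected change of $\xi$ along the walk from $y$ until it reaches $t=2$. Then $\sum_y\Delta_i(y)=D\,\xi(q_i)$, where $D\in(0,1)$ depends only on $d$.*

Placing such pairs at random produces a prescribed drift. A *field* is a Borel map $a:\mathbb R^{d-1}\to\{-1,0,1\}^{d-1}$, with components $a_j$.

**Lemma 4.4.** *There are $\gamma\in(0,1]$ and $r\in\mathbb N$, depending only on $d$, with the following property. For any fields $a^{(0)},a^{(1)},\dots$, there is a random set of root cells, none in a layer, whose refinement has the effect below.*

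*Start the walk at a cell of layer $m_0\ge0$, and let $X_k$ be its $\xi$-position in layer $m_0+k$. Under the joint law of the grid and the walk, $(X_k)$ is a Markov chain with $|X_{k+1}-X_k|\le3$. Moreover, for each $j$:*

(a) *Given $X_k$, each of the two events $X_{k+1}^j-X_k^j=\pm3$ has probability at least $5^{-5}$.*

(b) *If $a_j^{(m_0+k)}=\sigma\in\{-1,1\}$ throughout the ball of radius $r$ about $X_k$, then $\sigma\,\mathbb E[X_{k+1}^j-X_k^j\mid X_k]\ge2\gamma$.*

For $N\in\mathbb N$, $\delta>0$, and a field $a^*$, put $\mathcal B=\{|\xi|<\delta N\}$. We apply Lemma 4.4 to
$$a_j^{(m)}(\xi)=\begin{cases}a_j^*(\xi)&\text{if }m\ge N\text{ and }\xi\in\mathcal B,\\ \operatorname{sign}\xi^j&\text{otherwise.}\end{cases}\tag{4.2}$$
The second line keeps walks from the boundary out of $\mathcal B$.

**Lemma 4.5.** *There is $\delta\in(0,\frac1{10}]$, depending only on $d$, such that the following holds for large $N$ and every $a^*$. If $|X_0|\ge m_0-2$, then*
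$$\mathbb P\big(X_k\in\mathcal B\text{ for some }k\ge0\text{ with }N\le m_0+k\le4N\big)\le e^{-cN}.$$

We fix this $\delta$. The field $a^*$ will send nearby starting points to different destinations.

**Definition 4.6** (Separation). A set $\Sigma\subset\mathcal B$ *separates $P$ pairs* if there are points $\zeta_i^\pm\in\mathcal B$, $1\le i\le P$, with the following properties.

- We have $|\zeta_i^+-\zeta_i^-|\le C$, and the points $\zeta_i^+$ are at mutual distance at least $1$.
- For $m_0\ge N$ and $N\le k\le3N$, the probability that $X_k\in\Sigma$ is at least $0.8$ if $|X_0-\zeta_i^+|\le2$, and at most $0.2$ if $|X_0-\zeta_i^-|\le2$.

**Lemma 4.7.** *For large $N$, there is a field $a^*$ such that:*

(a) *Some ball of radius at most $C$ separates at least $cN^{2(d-2)}$ pairs.*

(b) *If $d=2$, some set separates at least $cN/\log N$ pairs.*

### 4.3. Condition Number Analysis

Set $N=\lfloor n/12\rfloor$, take $a^*$ from Lemma 4.7, and restrict the random grid to the root cells $\{0,\dots,n-1\}^d$. Suppose that $\Sigma$ separates $P$ pairs. Let $\mathcal T$ consist of the cells with $\xi\in\Sigma$ in the layers $3N<m\le4N$, and put $v=G\mathbf 1_{\mathcal T}$. Then $0\le v\le N$.

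By (4.1), the cells of $\mathcal T$ have all coordinates between $1$ and $n-2$. Coordinates never decrease along the walk, so $v$ vanishes in every root cell touching the upper boundary. Thus Lemma 2.3 applies, and $v$ equals the expected number of visits to $\mathcal T$ on the infinite grid.

For each pair $\zeta_i^\pm$ and each layer $N\le m_0<2N$, choose cells $y^\pm$ in that layer with $|\xi(y^\pm)-\zeta_i^\pm|\le2$. Summing the probabilities in Definition 4.6 over the $N$ layers of $\mathcal T$ gives
$$\mathbb E(v_{y^+}-v_{y^-})\ge0.6N.$$
Join $y^+$ to $y^-$ by an undirected path of bounded length inside their bounding box. Each edge lies on a bounded number of these $NP$ paths. By (4.1), the paths stay at distance at least $N/2$ from the boundary.

Let $\mathcal E(v)$ be the sum of $c_{K,K'}(v_K-v_{K'})^2$ over the edges whose two cells are at least that far from the boundary. The Cauchy–Schwarz inequality along each path and Jensen's inequality yield
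$$\mathbb E\,\mathcal E(v)\ge cN^3P.\tag{4.3}$$

*Proof of Theorem 4.1.* On any two-level grid, $\|A\|\le C$. Summation along lines parallel to an axis gives the discrete Poincaré inequality $\sum_Kf_K^2\le Cn^2\langle Af,f\rangle$. Hence $\kappa(A)\le Cn^2$.

Take $\Sigma$ from Lemma 4.7(a). Then $|\mathcal T|\le Cn$, and (4.3) gives $\mathbb E\langle Av,v\rangle\ge cn^{2d-1}$.

Suppose that $b_K^->0$. The first layer cell $y$ visited from $K$ is one of a bounded number of candidates determined by the root cell of $K$. Thus $v_K\le\sum_yv_y$ over these candidates. Each has a coordinate at most $2$, so (4.1) gives $|\xi(y)|\ge m_0-2$, where $m_0$ is its layer. By Lemma 4.5, the quantity $\varepsilon=\sum_Kb_Kv_K$ satisfies $\mathbb E\varepsilon\le Cn^de^{-cN}$.

By Markov's inequality, $\varepsilon\le e^{-cn}$, with a smaller $c$, outside an event of exponentially small probability. Since $\langle Av,v\rangle\le Cn^{d+2}$ always, that event contributes negligibly to $\mathbb E\langle Av,v\rangle$. Some realization of the grid therefore has both
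$$\varepsilon\le e^{-cn}\quad\text{and}\quad\langle Av,v\rangle\ge cn^{2d-1}.$$
On this grid, Lemma 2.3 gives $\langle Mv,v\rangle\le Cn$ and $\max_K\tau_K\ge e^{cn}$. The theorem follows from (2.5). ∎

*Proof of Theorem 4.2.* Take $\Sigma$ from Lemma 4.7(b) if $d=2$ and from Lemma 4.7(a) if $d=3$. Put $\phi=v/N$. By (4.3), we can fix a grid with $\mathcal E(\phi)\ge cnP$. We have $0\le\phi\le1$, and $|\partial_K\phi|\le C/n$ by Lemma 2.3. The cutoff
$$\psi_K=\min\{1,\,2\operatorname{dist}(K,\partial\Omega)/N\}$$
vanishes on boundary cells and changes by $O(1/n)$ across each edge. Hence $\langle A\psi,\psi\rangle\le Cn^{d-2}$.

Let $E$ be any positive diagonal matrix and $\mu=1/\lambda_{\min}(M_E^{-1}A)$, so that $M_E\le\mu A$ as quadratic forms. If $K$ has a successor $K'$, then
$$c_{K,K'}^2/E_{K,K}\le(M_E)_{K',K'}\le\mu A_{K',K'},$$
and hence $1/E_{K,K}\le C\mu$. The entrywise product $\phi\psi$ satisfies
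$$\big((L+E)^\top(\phi\psi)\big)_K=\phi_K\big((L+E)^\top\psi\big)_K+\psi_K\partial_K\phi+\sum_{K'\in s(K)}c_{K,K'}(\phi_K-\phi_{K'})(\psi_{K'}-\psi_K).$$
The last two terms are $O(1/n)$, and they vanish if $K$ has no successor. Squaring, dividing by $E_{K,K}$, and summing, we obtain
$$\langle M_E(\phi\psi),\phi\psi\rangle\le2\langle M_E\psi,\psi\rangle+C\mu n^{d-2}\le C\mu n^{d-2}.$$
On the other hand, $\langle A(\phi\psi),\phi\psi\rangle\ge\mathcal E(\phi)\ge cnP$. Therefore
$$\kappa(M_E^{-1}A)=\mu\,\lambda_{\max}(M_E^{-1}A)\ge cn^{3-d}P .$$
Inserting $P\ge cn/\log n$ in 2D and $P\ge cn^2$ in 3D completes the proof. ∎

## 5. MILU with Rescaled T-Junctions

By Theorem 4.2, changing the pivots cannot give $O(\bar h^{-1})$ on all balanced grids. We therefore change the off-diagonal entries, a general strategy that Beauwens and Tombuyses [4] proposed for unfavorable orderings. Return to $\Omega=(0,1)^d$ and set
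$$\tilde c_{K,K'}=\tilde c_{K',K}=|F_{K,K'}|/\ell_K\quad\text{for }K'\in s(K).$$
This multiplies a coupling by $\frac34$ if the larger cell comes first and by $\frac32$ if the smaller cell comes first. Other couplings are unchanged. Let $\tilde A$ be built from these couplings and the same $b_K$, and let $\tilde M$ be its MILU preconditioner.

**Theorem 5.1.** *On every balanced grid in dimension $d\in\{2,3\}$, we have $\kappa(\tilde M^{-1}A)\le4d/\bar h$.*

*Proof.* Let $\tilde\tau_K$ be the LECN of $\tilde A$, and put $\theta_K=\ell_K\tilde\tau_K$. By (2.1),
$$\theta_K\le\ell_K+\frac{d\,\ell_K^{d-1}}{b_K^-+\sum_{J\in p(K)}|F_{J,K}|/\theta_J}.$$
The fraction is an area-weighted harmonic mean over the lower faces of $K$. The value being averaged is $\theta_J$ on $F_{J,K}$ and $\ell_K/2$ on a boundary face. We bound this mean by the arithmetic mean.

Assume inductively that $\theta_J\le2\chi_J$ for all precursors. We claim that the average over each lower face is at most $2\chi_K-\ell_K$. For an equal or larger neighbor, this follows from (2.3). For smaller neighbors, the average of $\chi_K-\chi_J$ is $3\ell_K/4$. For a boundary face, it follows from $\chi_K\ge\ell_K$.

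Hence $\theta_K\le2\chi_K\le2d$, and the LECN bound gives $\kappa(\tilde M^{-1}\tilde A)\le2d/\bar h$. Since $\frac34A\le\tilde A\le\frac32A$ as quadratic forms, replacing $\tilde A$ by $A$ costs at most a factor of two. ∎

## 6. Conclusion

For the finite volume Poisson matrix in the hierarchical order, we showed that the worst-case condition number of MILU has order $\bar h^{-2}$ on balanced quadtrees and $\bar h^{-4}$ on balanced octrees. The loss comes from the deflection of the cell walk at T-junctions. Pivots alone cannot restore $O(\bar h^{-1})$, whereas rescaling the couplings at those junctions does.

The lower bounds are asymptotic, have small constants, and use specially designed grids. They do not by themselves bound the number of conjugate gradient iterations from below. It would be useful to determine the worst-case iteration count, to analyze grids produced by specific adaptive algorithms, and to decide whether the logarithm in Theorem 4.2 is necessary.

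## Appendix A. Technical Proofs

### A.1. Proof of Lemma 3.2

Put $g_J=G_{J,K}$, so that $g=Qg+\mathbf 1_{\{K\}}$. In 2D, each $\chi_J/\bar h$ is an integer strictly between $0$ and $2/\bar h$.

For all but finitely many $\xi$, the line $x_1-x_2=\xi$, oriented along $(1,1)$, meets a possibly empty sequence of cells, each a successor of the previous one. For $k\in\mathbb N$, let $\varphi_k(\xi)$ be the value of $g$ in the first of these cells with $\chi\ge k\bar h$, or zero if there is none. Each $\varphi_k$ is a step function, and $\varphi_{2/\bar h}=0$.

The cells $J$ with $\chi_J=k\bar h$ project to disjoint open intervals $I_J$. Outside these intervals, $\varphi_k=\varphi_{k+1}$. On $I_J$, we have $\varphi_k=g_J$, while $\varphi_{k+1}$ takes exactly the values $g_{J'}$ for $J'\in s(J)$, together with $0$ if $b_J^+>0$. The number $(Qg)_J$ is a convex combination of these values.

Replacing a step function on an interval by a constant between its minimum and maximum there does not increase its total variation. Adding $1$ on $I_K$ increases the variation by at most $2$, and this happens only once. Hence every $\varphi_k$ has total variation at most $2$, and
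$$\sum_{J:\ \chi_J=k\bar h}\operatorname{osc}_{I_J}\varphi_{k+1}\le2.$$
For $J'\in s(J)$, we have $|g_J-g_{J'}|\le\operatorname{osc}_{I_J}\varphi_{k+1}+\mathbf 1_{\{K\}}(J)$. Each cell has at most four successors. Summing over $1\le k<2/\bar h$ proves the lemma. ∎

### A.2. Proof of Lemma 4.3

By symmetry, take $i=1$. Place mass $1$ on each root cell with $t=-1$ and transport it by the walk. A root cell that sends mass $f_j$ in direction $q_j$ contributes $\sum_jf_j\xi(q_j)$ to the required sum. Since $\sum_j\xi(q_j)=0$, an equal split contributes nothing. Only four groups of cells remain.

*The cells $-q_j$.* Each sends the fraction $4/(3d+1)$ into the refined cell $0$ and $3/(3d+1)$ in each other direction. Their contributions cancel. Each small lower face of the cell $0$ receives mass $2^{3-d}/(3d+1)$, which we call one *unit*.

*The cells $q_1-q_j$, $j\ge2$.* Each receives mass
$$\varrho=\frac{d-1}d+\frac3{3d+1},$$
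which is $\frac{13}{14}$ for $d=2$ and $\frac{29}{30}$ for $d=3$. It splits this mass in the same proportions as above, sending $\varrho$ units through each small face shared with the cell $q_1$. Together these cells contribute $-2^{d-3}\varrho\,\xi(q_1)$ units.

*The cell $0$.* Label each child by its position $l\in\{1,2\}$ in direction $q_1$ and by the number $\nu$ of other coordinates in which it lies in the upper half. It has $d-\nu$ small successors and $\nu$ large ones, with individual weights in the ratio $3:2$. The number of units it sends to each small successor therefore satisfies
$$f_{l,\nu}=\frac3{3d-\nu}\big(f_{l-1,\nu}+\nu f_{l,\nu-1}+d-1-\nu\big),\qquad f_{0,\nu}=1.$$
The values are listed below. The root cell receives $d2^{d-1}$ units and treats the directions $q_2,\dots,q_d$ equally. Its contribution, in units, is thus
$$\frac d{d-1}\sum_\nu\binom{d-1}\nu(f_{2,\nu}-1)\,\xi(q_1).$$

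*The cell $q_1$.* All its upper neighbors are unrefined. An inflow of $\varrho$ units through every small lower face would therefore contribute zero, by symmetry. The remaining inflow is $f_{2,\nu}-\varrho$ into each child with label $(1,\nu)$. Let $P_\nu$ be the probability that the walk from such a child leaves the root cell in direction $q_1$. Summing over paths gives the last column.

| $d$ | $\nu$ | $f_{1,\nu}$ | $f_{2,\nu}$ | $P_\nu$ |
|---|---|---|---|---|
| 2, 3 | 0 | $1$ | $1$ | $1/d$ |
| 2 | 1 | $6/5$ | $33/25$ | $\frac35\cdot\frac12=\frac3{10}$ |
| 3 | 1 | $9/8$ | $75/64$ | $\frac38\left(\frac27+\frac37\cdot\frac13\right)+\frac38\cdot\frac17=\frac3{14}$ |
| 3 | 2 | $39/28$ | $2511/1568$ | $\frac37\cdot\frac13=\frac17$ |

The contribution, in units, is
$$\sum_\nu\binom{d-1}\nu(f_{2,\nu}-\varrho)\frac{dP_\nu-1}{d-1}\,\xi(q_1).$$

Adding the contributions, the coefficient of $\xi(q_1)$ for $d=2$ is
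$$-\frac{13}{28}+\frac{16}{25}-\frac{137}{875}=\frac{67}{3500}$$
units. For $d=3$, it is
$$-\frac{29}{30}+\frac{2223}{1568}-\frac5{14}\Big(\frac{75}{64}-\frac{29}{30}\Big)-\frac27\Big(\frac{2511}{1568}-\frac{29}{30}\Big)=0.196\ldots$$
units. In both cases, $0<D<1$. ∎

### A.3. Proof of Lemma 4.4

Make the following choices independently for each $m\ge0$. Let $\bar a(\xi)$ be the average of $a^{(m)}$ over the ball of radius $r$ about $\xi$. This function is $C/r$-Lipschitz.

Choose a uniformly random class in $(\mathbb Z/4\mathbb Z)^{d-1}$. Call $z$ an *anchor* if $t(z)=3m+1$ and $(z_1,\dots,z_{d-1})$ belongs to this class. At each anchor, independently choose a direction $i$ with probability $\pi_i(z)$, and refine $z$ and $z+q_i$. The probabilities are determined by
$$\sum_i\pi_i(z)=1,\qquad \pi_j(z)-\pi_d(z)=\tfrac14\bar a_j(\xi(z))\quad(j<d).$$
They are positive, and $\sum_i\pi_i(z)\xi(q_i)=\frac14\bar a(\xi(z))$.

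No layer cell is refined. The passage from layer $m$ to layer $m+1$ depends only on the choices made for $m$, which gives the Markov property. It crosses three root faces, so $\xi$ changes by at most $3$.

A move in any prescribed coordinate direction has probability at least $1/5$, and at most five moves in that direction reach the next layer. The directions $q_j$ and $q_d$ give (a).

An anchor $z$ with direction $i$ affects the passage from $y$ only if $z=y+q_j$ or $z+q_i=y+q_j+q_{j'}$ for some $j,j'$. In both cases, $z-y\in\{-1,0,1,2\}^d$. At most one such site is an anchor, and each such site with $t(z)=3m+1$ is an anchor with probability $4^{1-d}$. By Lemma 4.3 and the Lipschitz bound, the mean displacement from $y$ is
$$4^{1-d}\sum_{z,i}\pi_i(z)\Delta_i(y-z)=4^{-d}D\,\bar a(\xi(y))+O(1/r).$$
Set $\gamma=4^{-d-1}D$, and choose $r$ so that the error is at most $2\gamma$. This proves (b). ∎

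### A.4. Two Drift Estimates

Define
$$Z_k=X_k-X_0-\sum_{l<k}\mathbb E[X_{l+1}-X_l\mid X_l],\qquad W_k=\max_{0\le i\le k}\big(|Z_k-Z_i|-\gamma(k-i)\big).$$
The martingale $Z$ has increments bounded by $6$. Azuma's inequality [1] states that $l$ such scalar increments have a sum exceeding $x>0$ with probability at most $\exp(-x^2/(72l))$. Thus, uniformly in $k$,
$$\mathbb P(W_k\ge s)\le4\sum_{l\ge1}\exp\Big(-\frac{(\gamma l+s)^2}{72l}\Big)\le Ce^{-cs}\qquad(s>0).\tag{A.1}$$

The following estimates hold path by path. A condition holds *near the path on $[i,k)$* if, for every $i\le l<k$, the field $a=a^{(m_0+l)}$ satisfies it on the ball of radius $r$ about $X_l$.

If $a_j=\sigma\in\{-1,1\}$ near the path on $[i,k)$, then Lemma 4.4(b) gives
$$\sigma(X_k^j-X_i^j)\ge\gamma(k-i)-W_k.\tag{A.2}$$
If $a_j=\operatorname{sign}(y-\xi^j)$ near the path on $[i,k)$, then
$$|X_k^j-y|\le\max\big\{|X_i^j-y|-\gamma(k-i),\ r+3\big\}+W_k.\tag{A.3}$$
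To prove (A.3), we may assume by symmetry that $X_k^j>y+r+3$. Take the least $l\ge i$ such that $X^j>y+r$ throughout $[l,k]$. Then $l=i$ or $X_l^j\le y+r+3$, and (A.2) on $[l,k)$ gives the claim.

### A.5. Proof of Lemma 4.5

We first show that the walk escapes from $\xi^1=0$ before layer $N$. Put $\lambda=\gamma/9$, $\beta=(2\cdot5^5)^{1/3}$, and $\eta=(1-e^{-\lambda})\beta^{-r-3}$. For integers $s\ge0$, let
$$V(s)=\min\big\{1-\eta\beta^{\min(s,r+3)},\ e^{-\lambda(s-r)}\big\}.$$
The first expression is the minimum for $s\le r$, and the second for $s>r$. Also $V(s)\ge e^{-\lambda(s+1)}$.

Let $m_0+k<N$ and $s=|X_k^1|$. If $s\le r$, Lemma 4.4(a) gives
$$\mathbb E\big[V(|X_{k+1}^1|)\mid X_k\big]\le1-5^{-5}\eta\beta^{s+3}=1-2\eta\beta^s\le(1-\eta)V(s).$$
If $s>r$, the outward increment $Y$ satisfies $|Y|\le3$ and has conditional mean at least $2\gamma$. Since $e^{-\lambda Y}\le1-\lambda Y+9\lambda^2$, the same expectation is at most $(1-\gamma\lambda)V(s)$.

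Hence there is $c_0>0$, independent of $\delta$, such that $\mathbb EV(|X_k^1|)\le e^{-c_0k}$ whenever $m_0+k\le N$. Choose $\delta=\min\{1/10,\,c_0/(12\lambda)\}$.

If $m_0<N/2$, set $i=N-m_0$. Markov's inequality gives
$$\mathbb P(|X_i|<3\delta N)\le e^{\lambda(3\delta N+1)-c_0N/2}\le Ce^{-c_0N/4}.$$
If $m_0\ge N/2$, set $i=0$. Then $|X_i|\ge N/2-2\ge3\delta N$ by hypothesis.

Now suppose that $\sigma X_i^j\ge3\delta N$ for some coordinate $j$ and sign $\sigma$. To enter $\mathcal B$ afterwards by layer $4N$, the walk must have a first time $k\in(i,4N]$ with $\sigma X_k^j\le2\delta N$. For $\delta N>r$, (4.2) shows that $a_j=\sigma$ near the path on $[i,k)$. Then (A.2) forces $W_k\ge\delta N$. By (A.1), this has probability at most $CNe^{-c\delta N}$. ∎

### A.6. Proof of Lemma 4.7

Call a path *regular* if $W_k\le C_1\log(k+2)$ for all $k$. By (A.1), we can choose $C_1$ so that a path is regular with probability at least $0.9$, and $\mathbb P(W_k>C_1)\le0.1$ for each $k$. Put $R=r+3+C_1$.

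We will assign destinations $o^\pm$ to each pair $\zeta^\pm$ so that every regular path with $m_0\ge N$ and $|X_0-\zeta^\pm|\le2$ satisfies
$$|X_k-o^\pm|\le r+3+W_k\qquad(N\le k\le3N).\tag{A.4}$$
For each such $k$, it follows that $|X_k-o^\pm|\le R$ with probability at least $0.8$.

**The 2D case.** Let
$$\rho=C_1\log(3N+2)+2r+4,\qquad a^*(\xi)=\operatorname{sign}\sin(\pi\xi/\rho).$$
If $o$ is an odd multiple of $\rho$, then $a^*=\operatorname{sign}(o-\xi)$ on $|\xi-o|<\rho$. Fix a constant
$$w_0>r+2+\sup_k\big(C_1\log(k+2)-\gamma k\big).$$
For each integer $i$ with $(4|i|+2)\rho<\delta N$, set $\zeta^\pm=4i\rho\pm w_0$ and $o^\pm=(4i\pm1)\rho$. Induction on $k\le3N$, using (A.3), gives
$$|X_k-o^\pm|\le\max\{\rho-w_0+2-\gamma k,\ r+3\}+W_k<\rho-r.$$
This proves (A.4) for large $N$. Since $\rho>R$, the balls of radius $R$ about distinct destinations are disjoint. The ball about one $o^+$ proves (a), and the union of the balls about all $o^+$ proves (b).

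**The 3D case.** We build two interlaced binary trees of channels in the $\xi$-plane, similar to the classical H-tree layout.

*Step 1: channels.* A *channel* of width $w$, with inlet $(\alpha_-,y)$ and outlet $(\alpha_+,y)$, prescribes the following for $\alpha_-<\xi^1<\alpha_+$:
$$a_2^*=\operatorname{sign}(y-\xi^2)\ \text{ if }|\xi^2-y|\le4w,\qquad a_1^*=1\ \text{ if }|\xi^2-y|\le w.$$
Put $\ell=\alpha_+-\alpha_-$ and $B=12/\gamma$. Suppose that at some time $i$,
$$|X_i^2-y|\le3w,\qquad \alpha_-+Bw\le X_i^1\le\alpha_+-Bw,\tag{A.5}$$
and that $W_k+2r+3\le w$ for $k\le i+2\ell/\gamma$. We claim that the path comes within distance $w$ of the outlet by time $i+2\ell/\gamma$.

Let $i'=i+\lceil3w/\gamma\rceil$. Up to time $i'$, the first coordinate changes by at most $(B-2)w$, so it stays at least $2w$ from both ends. Now use induction on $k$, up to the first time that $X_k^1\ge\alpha_+-w$. Estimate (A.3) gives $|X_k^2-y|\le4w-r$. For $k\ge i'$, estimates (A.3) and (A.2) give
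$$|X_k^2-y|\le w-r,\qquad X_k^1\ge\alpha_-+w+\gamma(k-i').$$
These bounds keep the ball about $X_k$ in the region needed for the next step. They also show that $X^1$ reaches $\alpha_+-w$ by time $i'+\ell/\gamma\le i+2\ell/\gamma$, which proves the claim. The claim also holds after exchanging the coordinates or applying $(\xi,a^*)\mapsto(-\xi,-a^*)$.

*Step 2: blocks.* Let $w_\nu=(\nu+1)w_0$, where $w_0$ is a large constant to be chosen. Define
$$L_0=(B+6)w_0,\qquad y_0=5w_0,\qquad H_\nu=y_\nu+5w_\nu\quad(\nu\ge0),$$
$$L_\nu=2H_{\nu-1}+(B+6)w_\nu,\qquad y_\nu=L_{\nu-1}+2w_\nu\quad(\nu\ge1).$$
*Block* $\nu$ is a partially defined field on $(-L_\nu,L_\nu)\times(-H_\nu,H_\nu)$. It consists of:

- a *positive channel* of width $w_\nu$ from $(-L_\nu+5w_\nu,y_\nu)$ to $o_\nu=(L_\nu,y_\nu)$;
- a *negative channel*, its image under $(\xi,a^*)\mapsto(-\xi,-a^*)$;
- for $\nu\ge1$, two copies of block $\nu-1$ with the coordinates exchanged, centered at $(\pm H_{\nu-1},0)$.

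We check that these prescriptions are consistent. The two copies are disjoint, and the two channels are disjoint because $y_\nu>4w_\nu$. In each block, the end strip $\xi^1\ge L_\nu-4w_\nu$ meets only the positive channel.

The new positive channel overlaps the copies only where $L_{\nu-1}-2w_\nu\le\xi^2<L_{\nu-1}$, and there it prescribes only $a_2^*=1$. Since $2w_\nu\le4w_{\nu-1}$, this overlap lies in the end strips of the copies, where any prescribed value of $a_2^*$ is also $1$. The negative channel is handled by symmetry, since every block is odd about its center.

*Step 3: passage through a block.* The recursion gives $L_\nu=2L_{\nu-2}+O(\nu w_0)$. Hence $L_\nu$, $H_\nu$, and $T_\nu=\frac4\gamma\sum_{l\le\nu}L_l$ are all at most $C_2w_02^{\nu/2}$, with $C_2$ independent of $w_0$. We can therefore fix $w_0\ge C_1$ so that
$$C_1\log(T_\nu+2)+2r+3\le w_\nu\quad\text{for all }\nu.\tag{A.6}$$

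Block $\nu$ contains $2^\nu$ disjoint copies of block $0$. In each copy, let $\zeta^\pm$ be the images of $\pm(0,y_0)$. These pairs satisfy the distance conditions of Definition 4.6.

We show by induction that a regular path starting within distance $2$ of $\zeta^\pm$ comes within distance $w_\nu$ of $\pm o_\nu$ by time $T_\nu$. For $\nu=0$, this is Step 1. For $\nu\ge1$, a path from $\zeta^+$ comes within $w_{\nu-1}$ of the positive outlet of its copy by time $T_{\nu-1}$. At that time,
$$|X^2-y_\nu|\le3w_\nu,\qquad |X^1|\le2H_{\nu-1}+w_\nu.$$
Thus (A.5) holds for the new positive channel, and Step 1 applies by (A.6). Paths from $\zeta^-$ are symmetric.

*Step 4: destinations.* Take the largest $\nu$ with $4C_2w_02^{\nu/2}\le\delta N$, and set $o^\pm=\pm o_\nu$. Prescribe $a_j^*=\operatorname{sign}((o^\pm)^j-\xi^j)$, $j=1,2$, on the squares $|\xi-o^\pm|\le2w_\nu$. Each square meets only its own channel, with which it agrees. Set all unspecified values to zero.

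The whole construction lies in $\mathcal B$. For large $N$, we have
$$2^\nu\ge cN^2,\qquad T_\nu+w_\nu/\gamma\le N,\qquad C_1\log(3N+2)+2r+3\le w_\nu,$$
where the last inequality follows from $w_\nu=2w_0\log_2N+O(1)$.

Let $i\le T_\nu$ be the time given by Step 3. Induction with (A.3) in both coordinates yields
$$|X_k-o^\pm|\le\max\{w_\nu-\gamma(k-i),\ r+3\}+W_k\le2w_\nu-r\qquad(i\le k\le3N).$$
This proves (A.4). The ball of radius $R$ about $o^+$ therefore separates $2^\nu\ge cN^2$ pairs. ∎
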